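\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tO}{\widetilde{O}}

\begin{document}

\title{Control Traffic in Networks of Caches:\\ Is One Spare Slot Enough?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cooperating caches exchange control messages to find copies and to decide where copies should be kept. We determine the worst-case price of this exchange up to polylogarithmic factors. We consider $N$ caches in a metric network, read-only items of equal size with permanent origin copies, and any fixed sequence of non-overlapping requests. Every data or control message costs the distance it travels. Control tables and items in transit use no cache space. The benchmark knows the future and has a free control plane.

We give a randomized distributed protocol that needs one spare slot per cache and whose total expected traffic is within a polylogarithmic factor of this benchmark. The logarithms are of the network size, total capacity and aspect ratio. The earlier polylogarithmic guarantee for general networks multiplies the storage by a polylogarithmic factor. More generally, with $s\le N$ spare slots placed by the protocol, the best ratio over worst-case networks is $N/(s+1)$ up to polylogarithmic factors. The lower bound holds in a single domain, even with synchronized clocks and control messages of unlimited length.
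\end{abstract}

\section{Introduction}

A network of caches spends bandwidth in two planes. The forwarding plane carries items. The control plane carries the information needed to find a nearby copy, to avoid discarding the last one, and to use storage that is idle elsewhere. Cooperation pays only if the second kind of traffic does not consume the savings in the first.

Azimdoost, Westphal and Sadjadpour~\cite{AWS} asked whether this control traffic is an issue. They modeled the updates that caches send to a content resolution system, added the cost of those updates to the cost of downloads, and tuned an admission threshold to reduce the sum. Their analysis takes Poisson requests, statistically identical and independent caches, and a given replacement policy.

That leaves the design problem behind their question. Suppose that the replacement policy, the placement of copies and the resolution system can all be chosen together. How close can the sum of data and control traffic come to the data traffic of an ideal system in which information is free?

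We answer this for arbitrary demand and arbitrary metric topologies, in the model of Section~\ref{sec:model}. The answer depends on a very small amount of storage.

\begin{itemize}
\item If every cache has one slot more than in the ideal system, a distributed protocol comes within a polylogarithmic factor of that system on every network. Lookups, directory updates and all other control messages are counted. One slot suffices however large the caches are.
\item With $s\le N$ spare slots in a network of $N$ nodes, placed by the protocol, the factor is $N/(s+1)$ times a polylogarithm.
\item No protocol beats $\Omega(N/(s+1))$ in a single domain with an external server. On the request distribution that proves this, an online algorithm with a free control plane needs no spare slots to match the offline schedule within a constant factor. The loss is therefore caused by communication.
\end{itemize}

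These are worst-case statements. The exponent of the polylogarithm is large, and we have not tried to reduce it.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:model} gives the model and the two theorems. The protocol is described in Section~\ref{sec:protocol} and analyzed in Section~\ref{sec:cost}. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:conclusion} lists open questions.

\section{Related Work}
\label{sec:related}

Lower bounds on protocol information go back to Gallager~\cite{Gallager}, whose rate-distortion viewpoint is brought to cache directories in~\cite{AWS}. We keep the objective of~\cite{AWS}, download cost plus control cost, and evaluate it by competitive analysis~\cite{ST}.

Placement in a network with bounded memories is known as distributed paging. It was introduced in~\cite{BFR}, and \cite{ABF93} gives a logarithmic randomized ratio for uniform networks. The closest result to ours is that of Awerbuch, Bartal and Fiat~\cite{ABF98} for general networks. Their algorithm is polylogarithmically competitive in both communication and storage, so each memory is multiplied by a polylogarithmic factor. It also handles writes, which we do not. For read-only files in a hierarchy, \cite{LPTV} obtains a constant ratio when capacities are multiplied by a factor linear in the depth. Our protocol adds one slot to each cache.

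Bartal and Ros\'en~\cite{BR} charge for control messages in the $k$-server problem. They translate deterministic centralized algorithms into distributed ones, with ratios polynomial in $k$ on lines, trees and rings. We know of no earlier tight trade-off between spare storage and message cost in caching.

Several of our tools are borrowed. Random hierarchies come from~\cite{Bartal,FRT}, and hierarchical directories from~\cite{AP}. Multiplicative aging of cached items is from weighted paging~\cite{BBN}. Describing a subtree's share of a resource by a sorted list of fractional variables is from the $k$-server algorithms of~\cite{BBMN,BCLLM}. Our counters are a discrete and local version of the entropic dynamics in~\cite{BCLLM}, and Lemma~\ref{lem:flow} plays the role of their depth potential. Rounding by independent thresholds with logarithmic oversampling is standard. What we add is an update rule whose progress pays for its own messages, a treatment of replicas, and a way to lend storage between caches.

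\section{Traffic Model and Main Results}
\label{sec:model}

The network is a set $V$ of $N\ge2$ nodes with a metric $d$, where $1\le d(u,v)\le\Delta$ for $u\ne v$. Node $v$ has an initially empty cache of $k_v\ge0$ slots. Write $K_C=\sum_{v\in C}k_v$ and assume $K=K_V\ge1$. There are $M$ indivisible read-only items, each filling one slot. Item $p$ has a permanent copy at its \emph{origin} $o(p)\in V$, outside that node's cache.

A request $(v,p)$ is served when $p$ is available at $v$. The item need not be cached afterwards. Requests do not overlap: the network is quiet before the next one arrives. Capacities apply between requests, and items in transit may be buffered while a request is processed. Control tables do not occupy slots.

In a \emph{distributed protocol}, the nodes know the metric, capacities and origins, and share a random string. Beyond this, a node sees only its own requests and the messages it receives. A message carries $O(\log(NKM))$ control bits and at most one item. Sending it from $u$ to $v$ costs $d(u,v)$. A protocol \emph{with $s$ spare slots} may add $s$ slots in total to caches of its choice before the first request.

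Let $\OPT$ be the least cost of item transfers that serves the sequence with the original capacities, full knowledge of the future and no control messages. A protocol is \emph{$c$-competitive} if, for every request sequence fixed in advance, its expected cost is at most $c\cdot\OPT$ plus a constant independent of the sequence.

Put $L=\log_2(2NK\Delta)$. The notation $\tO$ hides a factor $L^{O(1)}$. The letter $a$ denotes a quantity bounded by $(NK\Delta)^{O(1)}$, which may change from line to line. All exponents are absolute constants.

\begin{theorem}\label{thm:upper}
For every network and every integer $0\le s\le N$, there is a distributed protocol with $s$ spare slots, at most one per node, whose expected total cost is at most
\[
\tO\!\left(\frac{N}{s+1}\right)\OPT+a .
\]
In particular, one spare slot per node gives ratio $L^{O(1)}$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Take $N-1$ caches of any size $k\ge1$ at mutual distance $1$. Let one further node, at distance $N-1$ from them and without a cache, be the origin of $M\ge2(K+N)$ items. Every distributed protocol with $s\le N$ spare slots has competitive ratio at least
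\[
\frac{N-1}{1536\,(s+1)} .
\]
This holds even if control messages have unlimited length and nodes may act spontaneously on synchronized clocks.
\end{theorem}

The model charges a control message as much as an item. If control messages are cheaper by a factor $\mu\le1$, Theorem~\ref{thm:upper} is unchanged and the bound of Theorem~\ref{thm:lower} is multiplied by $\mu$. Our tightness claim is for $\mu=1$.

\section{Content Location and Placement}
\label{sec:protocol}

The protocol has three parts. A directory records which nodes are interested in each item. Counters decide how much storage each group of nodes may use. A placement rule turns the counters into cache contents. Table~\ref{tab:notation} collects the notation.

\subsection{Clusters and Directory}

We use the following theorem of~\cite{FRT}. There is a random hierarchical partition of $V$, from $V$ down to singletons and of depth $O(\log 2\Delta)$, in which the smallest cluster containing $u$ and $v$ has expected diameter $O(\log N)\,d(u,v)$.

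Draw this hierarchy and insert intermediate clusters to make it a binary tree of height $h=O(L^2)$. This does not increase any of those diameters. Let $\lambda_C=\max(1,\operatorname{diam}C)$. For $C\ne V$ let $w(C)$ be the value of $\lambda$ at the parent of $C$. For $u\ne v$ let $\rho(u,v)=\lambda_C$, where $C$ is the smallest cluster containing both. One node of each cluster acts as its \emph{manager}. We identify $v$ with the leaf $\{v\}$.

Set $\sigma=\max(s,1/2)/N$. Give the $i$th leaf from the left $\lfloor\sigma i\rfloor-\lfloor\sigma(i-1)\rfloor$ spare slots. This uses $s$ slots, at most one per node, and the enlarged capacity of each cluster satisfies
\begin{equation}
\widehat K_C\ge K_C+\lfloor\sigma|C|\rfloor. \label{eq:spare}
\end{equation}

A \emph{token} $\tau=(v,p)$, with $v\ne o(p)$, is a record of interest in $p$ kept at its \emph{home} $v$. It need not correspond to a copy at $v$. The \emph{sites} of $p$ are its origin and the homes of its tokens. The \emph{territory} $T(\tau)$ is the largest cluster containing $v$ and no other site of $p$. Territories of one item are disjoint and exclude its origin. Two tokens of one item are \emph{twins} if their territories are siblings. For a cluster $A\ni v$, put
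\[
w(\tau)=w(T(\tau)),\qquad w_A(\tau)=w(T(\tau)\cap A).
\]

Creating a token changes at most one other territory, the one containing the new home. That territory shrinks to the sibling of the new territory, and we say its token is \emph{split}. Deleting a token enlarges the territory of its twin, if it has one, and changes no other territory.

For each item, a manager records which of its children contain a site. If its cluster contains a token but not the origin, it also records the largest cluster having the same sites. In particular, each home knows its territory. Creating or deleting $\tau$ changes these records only on two downward paths from the parent of $T(\tau)$. A new token finds that parent by climbing from its home. Hence a creation, a deletion or a test for a twin costs $O(h\,w(\tau))$.

\begin{table}[t]
\centering
\caption{Notation used by the protocol}
\label{tab:notation}
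\begin{tabular}{|l|l|}
\hline
Symbol & Meaning\\ \hline\hline
$\lambda_C$, $w(C)$ & Diameter (at least $1$) of $C$, and of its parent\\
$T(\tau)$ & Territory of token $\tau$\\
$x^A_\tau$ & Fraction of $\tau$ given up in ledger $A$\\
$z^A_C$ & Storage granted to $C$ in ledger $A$\\
$\gamma$, $\theta$ & Overload tolerance and expiry threshold\\
$P(\tau)$ & Cluster in which the item of $\tau$ is stored\\
$m_C$, $f_C$ & Slots that $C$ reserves, and slots it lends\\ \hline
\end{tabular}
\end{table}

\subsection{Negotiating Storage}

Fix
\[
\gamma=\sigma/3,\qquad \eta=1/h,\qquad \theta=\gamma/(\kappa L),
\]
where $\kappa\ge1$ is an absolute constant chosen in Lemma~\ref{lem:traffic}. Let $R$ be the least positive integer for which $\delta=1/((1+\eta)^R-1)$ is at most $\gamma/(2K)$. Then $R=O(hL)$. A \emph{counter} is an integer $c\in\{0,\dots,R\}$, and we define
\[
x(c)=\delta\big((1+\eta)^{R-c}-1\big).
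\]
Thus $x(R)=0$ and $x(0)=1$. Decrementing a positive counter raises $x$ by $\eta(x+\delta)$. Incrementing a counter, with a cap at $R$, lowers $x$ by at least $\eta x/(1+\eta)$.

Every cluster $A$ has a \emph{ledger}, which describes how the $K_A$ slots of $A$ would be shared if they were pooled. Ledger $A$ contains:
\begin{itemize}
\item for each cluster $D\subsetneq A$, a nonincreasing list of $K_A$ counters, initially zero, with weight $w_A(D)=w(D)$;
\item for each token $\tau$ with home in $A$, a list of one counter $c^A_\tau$, with weight $w_A(\tau)$.
\end{itemize}
Write $x^A_\tau=x(c^A_\tau)$. In a ledger, the tokens at $v$ count as the children of leaf $v$. For a cluster or token $D$, let $z_D^A$ be the sum of $1-x(c)$ over its list, and set $z_A^A=K_A$. A cluster $C\subseteq A$ is \emph{overloaded} in ledger $A$ if
\begin{equation}
\sum_{D\text{ child of }C}z_D^A>z_C^A+\gamma. \label{eq:over}
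\end{equation}
A token is \emph{expired} if $x_\tau^A\ge\theta$ for some $A\supseteq T(\tau)$. To \emph{refresh} a token is to set all its counters to $R$. There are three kinds of events.

\emph{Request $(v,p)$.} If $v\ne o(p)$, create the token $(v,p)$ if it is missing, and refresh it.

\emph{Step at a cluster $C$ overloaded in ledger $A$.} Let $n$ be the number of positive counters in the lists of the children of $C$. For each child $D$, with probability $\lambda_C/w_A(D)$, decrement all its positive counters. If $C\ne A$, then with probability $\lambda_C/w(C)$ increment the first $\min(n,K_A)$ counters of $C$, with a cap at $R$. Lists remain sorted.

\emph{Retirement of an expired token.} If it has no twin, delete it. Otherwise toss a fair coin to delete one of the two twins, and refresh the other.

After each request, steps and retirements are performed one at a time until none is possible. The state is then \emph{settled}. All these events use fresh coins.

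A token's counters are kept at its home. A cluster's lists are kept both by its manager and by its parent's manager. So overload and expiry are detected locally, and one short message describes each change to a list. Events are scheduled by recursive calls. A node whose lists or tokens have changed is called, performs the events enabled there, makes calls in turn, and returns when none is enabled. Lemma~\ref{lem:flow} shows that this terminates with probability one.

\subsection{Placing the Items}

The shared random string provides independent uniform numbers $U(v,p)\in[0,1)$. It also provides an independent, uniformly random \emph{preferred child} for every internal cluster and item. None of these influences the events above.

A token is \emph{protected} if its territory is a preferred child for its item. Ledger $A$ \emph{marks} $\tau=(v,p)$ if $U(v,p)<x^A_\tau/\theta$. It \emph{releases} every token it marks, except protected tokens with $T(\tau)\subseteq A$.

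We need one safeguard. Consider the tokens at $v$ with $x^A_\tau<\theta$. If the rule above releases fewer than $\sum x^A_\tau-\gamma$ of them, the sum being over the same tokens, call $(v,A)$ \emph{exceptional}. In that case ledger $A$ instead releases all tokens at $v$ with $x^A_\tau>0$.

A token is \emph{stored} if no ledger $A\supseteq T(\tau)$ releases it. For a stored token, let $P(\tau)\subseteq T(\tau)$ be the smallest cluster containing its home such that no $A\supseteq P(\tau)$ releases it. We will keep one copy of its item inside $P(\tau)$. A refreshed token has $P(\tau)=\{v\}$, so every request is served.

It remains to find slots for these copies. Let $t_C$ count the stored tokens with $P(\tau)=C$. For $A\supseteq C$, let $e_C^A$ count the stored tokens with home in $C$ and $C\subsetneq P(\tau)\subseteq A$. The manager of $C$ maintains these counts and computes
\begin{align*}
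q_C^A&=\big\lfloor z_C^A+\gamma(3|C|-1)\big\rfloor,\\
m_C&=\min_{A\supseteq C}\,(q_C^A-e_C^A),\qquad f_C=\widehat K_C-m_C .
\end{align*}
Taking $A=C$ and using \eqref{eq:spare} shows that $f_C\ge0$ at all times.

Each cluster $C\neq V$ offers its parent $f_C$ numbered \emph{cells}, each able to hold an item. The \emph{entries} of a cluster $C$ are its own cells and its $t_C$ tokens. The manager assigns entries to distinct cells of its children, or to distinct physical slots if $C$ is a leaf. The content of an unassigned entry waits in the manager's transit buffer, and is written as soon as a cell or slot is free. A child that withdraws a cell returns its content, and the entry that used it becomes unassigned.

Reading or writing an entry of $C$ follows at most $h$ pointers inside $C$ and costs $O(h\lambda_C)$. At a leaf it is free. A unit change of $f_C$ therefore costs $O(h\,w(C))$, including the later writing of any entry it leaves unassigned.

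After each event, we first bring the item to the home of every token that is new, has become stored, or has a new $P(\tau)$. Only then are the directory, counts and entries updated. The item is found as follows, using the state before the event.
\begin{itemize}
\item If the token was stored, read it from $P(\tau)$.
\item Otherwise descend from the parent of its territory through clusters containing sites, taking the preferred child whenever both children contain one. Copy the item from the site reached. If that site is a token, apply the same procedure to it first.
\end{itemize}
A descent that makes at least one such choice ends at the origin or at a protected token, whose territory is the last child chosen. That token is stored unless some pair is exceptional. If it is not stored, we fetch the item from the origin instead.

\begin{lemma}\label{lem:feasible}
In a settled state every entry is assigned, so all capacities are respected. At all times there are at most $2K+2N+1$ tokens.
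\end{lemma}

\begin{IEEEproof}
Consider a settled state. A token with $x^A_\tau\ge\theta$ is marked by $A$ and has $A\subsetneq T(\tau)$, so $A$ releases it. With the safeguard, ledger $A$ thus releases at least $\sum_\tau x^A_\tau-\gamma$ of the tokens at $v$. Leaf $v$ is not overloaded, so at most $\lfloor z_v^A+2\gamma\rfloor=q_v^A$ of them are unreleased. The tokens counted by $t_v+e_v^A$ are unreleased. Hence $m_v\ge t_v$, that is, $f_v+t_v\le\widehat K_v$.

Let $C$ have children $C'$ and $C''$, and let $A\supseteq C$. Since $C$ is not overloaded, $q^A_{C'}+q^A_{C''}\le q^A_C$. Also $e^A_{C'}+e^A_{C''}=e^A_C+t_C$. Therefore
\[
m_{C'}+m_{C''}+t_C\le q_C^A-e_C^A .
\]
Minimizing over $A$ gives $f_C+t_C\le f_{C'}+f_{C''}$. So every manager has enough cells or slots.

Finally, summing the reverse of \eqref{eq:over} over ledger $V$ gives $\sum_\tau(1-x^V_\tau)\le K+2N\gamma$. Every $x^V_\tau$ is below $\theta\le1/4$, so a settled state has at most $2K+2N$ tokens. A request adds at most one.
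\end{IEEEproof}

\section{Cost Analysis}
\label{sec:cost}

Fix a request sequence, an optimal offline schedule and the hierarchy. Let $\OPT_\rho$ be the cost of that schedule when distances are measured by $\rho$. Define
\[
\mathcal E=\mathbb E\sum_{\text{steps}}\lambda_C\,(n-K_A)^+,
\qquad
\Lambda=\mathbb E\sum_{\text{steps}}\lambda_C ,
\]
where $A$, $C$ and $n$ belong to the step and $y^+=\max(y,0)$. Let $G$ be the expected sum of $w_A(D)\,|\Delta z_D^A|$ over all list decrements made in steps, for both clusters and tokens. Let $G^+$ be the same sum over the increments made in steps.

The comparison with the offline schedule is contained in one lemma, proved in the Appendix.

\begin{lemma}\label{lem:potential}
$\mathcal E\le 40h(h+1)^2R\cdot\OPT_\rho$.
\end{lemma}

The next lemma shows that this bounds all counter activity. It also shows why spare storage matters: every step makes progress in proportion to the tolerance $\gamma$.

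\begin{lemma}\label{lem:flow}
$G+\eta\gamma\Lambda/2\le12\,\mathcal E+a$ and $G^+\le G+a$. Every request leads to a settled state with probability one.
\end{lemma}

\begin{IEEEproof}
Consider a step. Let $X$ be the sum of $x(c)$ over the $n$ positive counters of the children. Let $X'$ be the sum over the first $\min(n,K_A)$ counters of $C$, with $X'=0$ if $C=A$. By \eqref{eq:over},
\[
n-X>z_C^A+\gamma\ge\min(n,K_A)-X'+\gamma .
\]
Since $\delta n\le\gamma/2+(n-K_A)^+$, we get
\begin{equation}
X+\delta n+\gamma/2\le X'+2(n-K_A)^+. \label{eq:step}
\end{equation}
Conditionally on the past, the step contributes $\lambda_C\eta(X+\delta n)$ to $G$ and at least $\lambda_C\eta X'/(1+\eta)$ to $G^+$.

Stop the execution after a fixed number of events, so that all sums are finite. Use a subscript $i$ for the contribution of steps at clusters of depth $i$. Multiplying \eqref{eq:step} by $\lambda_C\eta$ and summing gives
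\[
G_i+\eta\gamma\Lambda_i/2\le(1+\eta)G_i^++2\eta\,\mathcal E_i .
\]
We have $G_0^+=0$. The list of a cluster at depth $i\ge1$ is decremented only by steps at depth $i-1$, and its value $z$ stays in $[0,K]$. Hence $G_i^+\le G_{i-1}+a$. As $(1+\eta)^h<3$, induction gives
\[
G_i+\eta\gamma\Lambda_i/2\le6\eta\,\mathcal E+a .
\]
Sum over $0\le i\le h$, use $\eta(h+1)\le2$, and let the number of events grow.

By Lemma~\ref{lem:potential}, $\Lambda$ is finite. It bounds the expected number of steps because $\lambda_C\ge1$. There are no more retirements than requests, so the protocol terminates.
\end{IEEEproof}

\begin{lemma}\label{lem:traffic}
For a large enough absolute constant $\kappa$, the expected cost of all data and control messages is $\tO(\Lambda+G/\theta)+a$.
\end{lemma}

\begin{IEEEproof}
A request that neither creates a token nor changes a counter is a local hit and costs nothing. We divide the remaining cost into four parts.

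\emph{1) Lists.} In a step, the expected total weight of the cluster lists that change is at most $3\lambda_C$. The notifications and calls for these changes thus cost $O(\Lambda)$. A change to the list of $D$ changes $q_D^A$, and hence $f_D$, by at most $|\Delta z_D^A|+1$. The resulting cell operations cost $O(h(G+G^++\Lambda))$.

\emph{2) Directory.} The sum $\sum_{\tau,A}w_A(\tau)x^A_\tau$ increases only in steps, because a token whose territory grows is refreshed. Its expected total increase is at most $G$. A retirement deletes or refreshes an expired token $\tau$, and so lowers this sum by at least $\theta w(\tau)$. Twins have equal weights. Hence the expected total weight of deleted tokens is at most $G/\theta$.

Next, sum $w(D)$ over the pairs $(D,p)$ for which $D$ contains a token of $p$ but not its origin. Creating $\tau$ raises this sum by at least $w(\tau)$, and deleting $\tau$ lowers it by at most $h\,w(\tau)$. It never exceeds $a$, by Lemma~\ref{lem:feasible}. So the expected total weight $W$ of created and deleted tokens satisfies
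\[
W\le(h+1)G/\theta+a .
\]
Directory updates, twin tests and the associated calls cost $O(hW)$.

\emph{3) Items, in ordinary events.} Call an event ordinary if no pair is exceptional just before or just after it. Let $y(\tau)$ be the largest $w_A(\tau)$ over ledgers that release $\tau$, or $0$ if there is none. A stored token has $y(\tau)=\lambda_{P(\tau)}$, unless $P(\tau)$ is a leaf, in which case $y(\tau)=0$. An unstored token has $y(\tau)=w(\tau)$, and its descent finds a copy inside the parent of its territory. In both cases its item can be brought home for $O(h\,y(\tau))$.

Let $y$ and $y'$ be the values before and after the event. Changing the placement of $\tau$ affects the counts $e_C^A$ of at most $h$ clusters $C$, each with $w(C)\le\max(y,y')$. It changes each $f_C$ by at most one. The whole operation costs $O(h^2(y+y'))$.

We charge this to
\[
Y=\sum_\tau\ \sum_{A\text{ marks }\tau}w_A(\tau).
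\]
This sum increases only in steps. The numbers $U(v,p)$ are independent of the history of events, so its expected total increase is at most $G/\theta$. The same bound holds for its decrease. There are three cases.
\begin{itemize}
\item If a step changes the placement of $\tau$, then $y\le y'$, and $y'$ is the weight of a new mark on $\tau$.
\item If $\tau$ is refreshed or deleted, then $y'=0$, and the removal of its marks lowers $Y$ by at least $y$.
\item If $\tau$ is split by a new token of weight $\omega$, then $y'\le\omega$. Also $y$ is at most $\omega$ plus the decrease in $Y$.
\end{itemize}
A new token of weight $\omega$ obtains its item either from the token it splits, which the last case covers, or from the origin or a protected token inside the parent of its territory. Its own cost is $O(h\omega)$. Altogether this part costs $O(h^2(G/\theta+W))$.

\emph{4) Items, in other events.} Condition on the history of events, and fix a state and a pair $(v,A)$. Let $X$ be the sum of $x^A_\tau$ over tokens at $v$ with $x^A_\tau<\theta$. The pair can be exceptional only if $X>\gamma$. These tokens belong to different items. Before the safeguard is applied, they are therefore released independently, each with probability at least $x^A_\tau/(2\theta)$. The mean number released is at least $X/(2\theta)\ge2X$. By the Chernoff bound, the pair is exceptional with probability at most
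\[
e^{-X/(16\theta)}\le e^{-\kappa L/16}.
\]

There are at most $N(h+1)$ pairs. By Lemma~\ref{lem:feasible}, relocating every token costs $(NK\Delta)^{O(1)}$. The expected number of events that change the state is at most $W+(2K+2N+2)\Lambda$, since each effective refresh by a request follows a decrement of that token. For a large absolute constant $\kappa$, the factor $e^{-\kappa L/16}$ cancels all the polynomial factors, and this part costs at most $W+\Lambda$.

Adding the four parts and using $G^+\le G+a$ completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
The protocol is valid by Lemmas~\ref{lem:feasible} and~\ref{lem:flow}. Lemmas~\ref{lem:potential} and~\ref{lem:flow} give $G=\tO(\OPT_\rho)+a$ and $\Lambda=\tO(\OPT_\rho/\gamma)+a$. By Lemma~\ref{lem:traffic}, the expected cost is $\tO(\OPT_\rho/\gamma)+a$. Finally, $1/\gamma\le6N/(s+1)$, and the mean of $\OPT_\rho$ over the hierarchy is $O(\log N)\,\OPT$.
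\end{IEEEproof}

\section{When Control Traffic Is Unavoidable}
\label{sec:lower}

In the hard instance, a few caches have an idle slot and the protocol must find them. They cannot simply announce themselves, because at other times every cache looks idle in the same way.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
Put $\bar N=N-1$ and $r=4(s+1)$. Suppose first that $r>\bar N/32$. Request independent uniformly random items at one cache. Each is absent from all caches with probability at least $1/2$ and then costs at least $\bar N$. The offline cost is at most $\bar N$ per request. The ratio is thus at least $1/2$, which exceeds the claimed bound. From now on $r\le\bar N/32$.

\emph{The requests.} Each cache has $k-1$ private items. There are also one common item and $r$ \emph{floating} items. The sequence consists of independent stages. With probability $1/2$ a stage is \emph{quiet}, and no cache is active. Otherwise it is \emph{busy}, and all caches are active except a uniformly random set $F$ of size $r$.

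A stage has $\bar N$ rounds. In each round every cache requests its private items, and every active cache also requests the common item. At the end of the stage, one fixed cache requests each floating item. All potential requests have fixed times, which do not depend on the type of the stage or on $F$.

An offline schedule keeps the floating items in the most recent set $F$ and the common item in all other caches. After an initial cost, it pays at most $2r$ per stage to rearrange them and $r$ for the final requests. An online algorithm that sees all requests for free pays at most $r$ more, since it learns $F$ in the first round.

Fix the protocol's randomness and its state at the start of a stage. We show that the expected cost of the stage is at least $\bar N/128$. Dividing by $3r$ and letting the number of stages grow then proves the theorem.

\emph{Two easy cases.} Let $Z$ be the set of caches that send or receive a message if the stage is quiet. Let $H$ be the set of caches without spare slots that hold a floating item at the start of the stage. If $|Z|\ge\bar N/16$, a quiet stage costs at least $\bar N/32$. If $|H|\ge\bar N/16$, a busy stage costs at least $|H|-r\ge\bar N/32$, because each active member of $H$ lacks an item it requests. We may therefore assume $|Z\cup H|\le\bar N/8$.

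\emph{Exposing $F$.} Consider a busy stage. We reveal, one cache at a time, whether it belongs to $F$. First reveal the caches in $Z\cup H$. Then follow the execution. Reveal any other cache when a message first reaches it, or when it would first send a message if it were active, whichever is earlier.

An unrevealed member of $F$ has seen exactly what it would see in a quiet stage, and so sends nothing. Hence the next cache to be revealed is determined by the previous answers. After the stage, reveal the remaining caches in a fixed order. This is sampling without replacement, so the first $\lfloor\bar N/4\rfloor$ caches revealed include at most $r/4$ members of $F$ on average. By Markov's inequality, they include $r/2$ or more with probability at most $1/2$.

\emph{A cheap stage must find half of $F$.} Suppose the busy stage costs less than $\bar N/32$. Every cache revealed during it lies in $Z\cup H\cup F$ or takes part in a message. Their number is at most
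\[
\bar N/8+\bar N/32+\bar N/16<\bar N/4 .
\]
Some round has no messages. At its start, each cache holds all items that it requests in that round. All floating items are also in the caches, since a later fetch from the origin would cost $\bar N$.

At this moment the caches with spare slots hold at most $2s$ floating items in total. Among the other caches, an active one holds none and a member of $F$ holds at most one. So at least $r-2s\ge r/2$ members of $F$ without spare slots hold a floating item. Each lies in $H$ or has received a message, and has therefore been revealed.

It follows that a busy stage costs at least $\bar N/32$ with probability at least $1/2$. The expected cost of the stage is at least $\bar N/128$.
\end{IEEEproof}

\section{Conclusion and Future Work}
\label{sec:conclusion}

In our model, whether control traffic is an issue in the worst case depends on spare storage. With none, decentralization can cost a factor linear in the number of caches. With one spare slot per cache, the total traffic is within a polylogarithmic factor of an ideal system on every network. Between these cases the ratio is $N/(s+1)$, up to polylogarithmic factors.

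Several questions remain. The exponent of the polylogarithm should be reducible. We have not determined the trade-off when $s\ll N$ and control messages are much cheaper than items. Concurrent requests, bounded transit buffers, writes, unequal item sizes and link congestion are outside our analysis.

\appendix[Proof of Lemma~\ref{lem:potential}]

We may assume that, for each request, the offline schedule first creates copies one at a time and then deletes copies one at a time. Postponing deletions does not raise its cost. The origin counts as an offline copy, and we may assume that no item is cached at its own origin. We interleave the two executions in this order: offline creations, our request event, offline deletions, and our steps and retirements. Thus the offline schedule has $p$ at $v$ during the request event $(v,p)$, and it respects the capacities $k_v$ during all steps.

\emph{Hosts.} If $T(\tau)$ contains an offline copy of the item of $\tau$, choose as the \emph{host} of $\tau$ a nearest one, meaning one that shares the smallest possible cluster with the home. Keep the same host while it qualifies. A token with home in $A$ is \emph{covered in $A$} if it has a host in $A$. For $D\subseteq A$, define
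\[
b_D^A=K_D+\!\!\sum_{\tau\text{ covered in }A}\!\!\big(\mathbf 1[\text{home}\in D]-\mathbf 1[\text{host}\in D]\big).
\]
These integers are additive over children, and $b_A^A=K_A$. Different tokens have different cached copies as hosts. So during a step at most $k_v$ hosts lie at $v$, and $b_v^A$ is at least the number of tokens at $v$ covered in $A$. In particular, $0\le b_D^A\le K_A$ during steps.

\emph{Two potentials.} Let $c^A_{D,j}$ be the $j$th counter of $D$ in ledger $A$. Put $\Phi=\sum_A\Phi_A$, where
\[
\Phi_A=\sum_{D\subsetneq A}w(D)\sum_{j>b_D^A}c^A_{D,j}
+\sum_{\tau}w_A(\tau)\,c^A_\tau
\]
and the last sum is over tokens with home in $A$ that are not covered in $A$.

Call a cluster $D$ \emph{stale} for $p$ if it contains a token of $p$ but no offline copy of $p$. Give each stale pair $(D,p)$ the price
\[
\begin{cases}
5w(D)&\text{if $D$ is the territory of a token of $p$},\\
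7w(D)&\text{if $D$ is strictly inside such a territory},\\
8w(D)&\text{if $D$ contains two or more tokens of $p$}.
\end{cases}
\]
Exactly one case applies. Let $\Psi$ be the total price. Let $\ell(\tau)$ be the largest $w(D)$ over clusters $D\subseteq T(\tau)$ that are stale for the item of $\tau$, or $0$ if there is none.

Set $B=2(h+1)^2R$. We will repeatedly use the following fact.

\smallskip
\noindent$(*)$ Removing one token $\tau$ from the definition of $\Phi$, or inserting it, with all other tokens' data held fixed, changes $\Phi$ by at most $B\ell(\tau)$.
\smallskip

To see this, note that $\tau$ belongs to at most $h+1$ ledgers. If it is not covered in $A$, then $T(\tau)\cap A$ is stale, and its term is at most $R\ell(\tau)$. If it is covered, it changes $b_D^A$ by one for at most $2h$ clusters $D$, namely those separating home from host. If there are any, the largest cluster containing the home but not the host is stale, and none of them has greater weight. So each changes $\Phi_A$ by at most $R\ell(\tau)$.

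We follow $\Xi=\Phi/B+\Psi$, which is nonnegative and initially zero.

\emph{Steps.} A step leaves $\Psi$ and all hosts unchanged. Suppose first that $C$ is internal and that child $D$ has $n_D$ positive counters. The lists are sorted, so the decrements lower $\Phi$ in expectation by
\[
\lambda_C\sum_D(n_D-b_D^A)^+\ge\lambda_C(n-b_C^A)^+ .
\]
The same bound holds at a leaf, where at least $(n-b_C^A)^+$ tokens have a positive counter and are not covered. The increment raises $\Phi$ in expectation by at most $\lambda_C(\min(n,K_A)-b_C^A)^+$. Since $b_C^A\le K_A$,
\begin{equation}
\mathbb E[\Delta\Xi\mid\text{past}]\le-\lambda_C(n-K_A)^+/B. \label{eq:drift}
\end{equation}

\emph{Requests.} During a request $(v,p)$, no cluster containing $v$ is stale for $p$. The requested token has $\ell=0$, so creating or refreshing it has no effect on $\Phi$ by $(*)$. Suppose that another token $\tau$ is split, and let $D$ be its new territory.

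If $D$ is not stale, the host of $\tau$ lies in $D$ and is kept. The token stays covered in every ledger $A\supseteq D$, and its weights in smaller ledgers are unchanged. Neither potential changes.

If $D$ is stale, then $\ell(\tau)=w(D)$ both before and after the split. Removing and reinserting $\tau$ raises $\Phi/B$ by at most $2w(D)$. The price of $D$ falls from $7w(D)$ to $5w(D)$, and no other price changes. In both cases $\Delta\Xi\le0$.

\emph{Retirements.} Deleting $\tau$ removes all stale pairs of its item within its territory, whose total price is at least $5\ell(\tau)$. If $\tau$ has no twin, no other price changes, and $(*)$ gives $\Delta\Xi\le-4\ell(\tau)\le0$.

Now suppose that $\tau$ is deleted and its twin $\tau'$ survives. Let $\ell$ and $\ell'$ be their values before the event, and let $\ell''$ be the value for $\tau'$ afterwards. Removing both tokens and reinserting the refreshed survivor raises $\Phi/B$ by at most $\ell+\ell'+\ell''$. The price of the old territory of $\tau'$ rises by at most $2\ell'$. Each stale cluster that contained just the two twins falls in price from $8w(D)$ to at most $7w(D)$, which saves at least $\ell''-\ell'$ in total. Hence
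\begin{align*}
\Delta\Xi&\le(\ell+\ell'+\ell'')-5\ell+2\ell'-(\ell''-\ell')\\
&=4(\ell'-\ell).
\end{align*}
The fair coin exchanges the roles of $\ell$ and $\ell'$, so the expected change is at most zero.

\emph{Offline moves.} Suppose a copy of $p$ is created or deleted at $u$. Let $D$ be the largest cluster containing $u$ and no other offline copy of $p$. The sibling of $D$ contains another copy $u'$. Only a token of $p$ whose territory contains $u$ can affect $\Phi$, and there is at most one such token $\tau$.

If its home lies in $D$, then $\ell(\tau)\le w(D)$ before and after the move. By $(*)$, $\Phi/B$ rises by at most $2w(D)$.

If its home lies outside $D$, its territory contains the parent of $D$, and $u'$ is at least as near to the home as $u$. A creation requires no change of host. If the host $u$ is deleted, we replace it by $u'$. The token remains covered in the same ledgers. In each of them at most $2h$ values $b^A$ change by one, all at clusters of weight at most $w(D)$. So $\Phi/B$ rises by at most $w(D)$.

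The potential $\Psi$ rises by at most $8w(C)$ for each cluster $C$ that loses its last offline copy. Let $\Gamma$ be the sum of $w(C)$ over all occasions on which a cluster $C$ gains its first or loses its last offline copy of an item. Offline moves then raise $\Xi$ by at most $10\Gamma$ in total. A transfer gives a first copy to at most $h$ clusters. None contains the source, so each has weight at most the $\rho$-length of the transfer. Every loss follows a gain at the same cluster. Thus $\Gamma\le2h\,\OPT_\rho$.

\emph{Summation.} Sum the expected changes of $\Xi$ over any fixed number of events. By \eqref{eq:drift} and $\Xi\ge0$, the contribution of these events to $\mathcal E$ is at most $20hB\cdot\OPT_\rho$. Monotone convergence gives the lemma. \hfill$\blacksquare$

\end{document}
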